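# A Short Proof for Optimal Chance Constrained Linear Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short proof of a result of Yang and Chakraborty on task allocation under payoff uncertainty. The payoffs are independent Gaussian random variables with positive variances, and we seek the assignment with the largest total payoff that can be guaranteed with a given probability $p$, where $1/2\le p<1$. The result states that finitely many deterministic risk-averse assignment problems, with risk aversion parameters below a computable bound, yield an optimal assignment. The original proof bounds the parameter and then enumerates extreme points in the variance-mean plane. We replace both phases by one recursion on intervals of standard deviations, whose optimality follows from a single quadratic identity. The original bound is recovered as the largest parameter that the recursion uses. We also give a short correctness proof for the original search and show that, for $p>1/2$, the recursion never solves more risk-averse problems than that search does.**

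## I. INTRODUCTION

A team of robots often has to divide up its tasks before the payoff of each task is known. When the team has only one attempt, a guarantee on the realized payoff can matter more than a high average. This leads to the chance constrained linear assignment problem (CC-LAP): *Match robots to tasks one-to-one so that the total payoff level reached with probability at least $p$ is as large as possible.*

We consider independent Gaussian payoffs with positive variances and $1/2\le p<1$. An assignment whose total payoff has mean $\mu$ and standard deviation $\sigma$ then guarantees the level $\mu-C\sigma$, where $C\ge0$ depends only on $p$. This objective is not a sum over robot-task pairs. The risk-averse objective $\mu-\lambda\sigma^2$ is such a sum, so it can be maximized by the Hungarian method [2]. Yang and Chakraborty [1] proved the following: *CC-LAP is solved exactly by finitely many risk-averse problems with $\lambda\in[0,\tilde\lambda]$, where $\tilde\lambda$ is the smallest parameter whose risk-averse solution satisfies $\lambda\sigma=C$.*

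The proof in [1] has three parts. A cited result on quasi-convex optimization places the optimum at an extreme point in the variance-mean plane. Three lemmas and a claim establish the bound $\tilde\lambda$. A fourth lemma justifies an enumeration of the remaining extreme points. The first part can be replaced by the short tangent argument recalled below. That argument, however, gives the right parameter only in terms of the unknown optimum, so the enumeration and the bound still need their own proofs. This combination is the simplest earlier proof known to us.

Our proof rests on one observation. Solve the risk-averse problem with $\lambda=C/(a+b)$. If the standard deviation of the solution lies outside $(a,b)$, then this solution is at least as good as every assignment whose standard deviation lies in $[a,b]$. Otherwise, we cut the interval at that standard deviation and repeat on both pieces. This shows at once that a suitable parameter exists and that the search finds one. It needs no extreme points, no enumeration of breakpoints and no assumption about ties. The bound $\tilde\lambda$ is then read off from the leftmost piece. The contribution of this paper is this proof (Theorems 1 and 2), together with a comparison of the two searches (Claims 1 and 2).

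### A. Other Related Work

The reduction to a parametric mean-variance problem goes back at least to the work of Ishii et al. [3] on spanning trees. Katoh and Ibaraki [4] treat general quasiconcave objectives. The tangent argument bounds the square root by its tangent at the optimum and gives the parameter $C/(2\sigma^*)$, where $\sigma^*$ is the optimal standard deviation (see [5, Sec. 2]). The extreme point approach used in [1] comes from [6], [7], and the enumeration step is of the kind introduced by Eisner and Severance [8].

The ingredients of our recursion also have precedents. Replacing a concave function by its chord and subdividing at the resulting solution is the method of Falk and Soland [9]. Kuno and Nagai [10] drop the subdivision constraints from such relaxations, as we do, to preserve the structure of the feasible set. The closest procedure that we know is the bisection of Atamtürk, Deck and Jeon [5, Algorithm 1]. It starts from the same interval and uses the same parameter $C/(a+b)$, but it keeps only one half of the interval and is a local search. Zhang, Shen and Song [11] give parametric searches for shortest paths with a concave cost. We have seen only the abstract of [11], and we claim no priority for chord-based search as such. None of the results in [3]–[11] is used in our proofs.

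## II. Formulations of the Assignment Problem with Gaussian Payoffs

There are $n$ robots and $n$ tasks. Robot $r_i$ obtains the payoff $a_{ij}\sim\mathcal N(\mu_{ij},\sigma_{ij}^2)$ from task $t_j$, where the $a_{ij}$ are independent and $\sigma_{ij}>0$. An assignment $J=(j_1,\dots,j_n)$ is a permutation of the task indices. Some robot-task pairs may be forbidden, provided that at least one assignment remains. The total payoff $P_J$ is Gaussian with mean and variance

$$\mu_J=\sum_{i=1}^n\mu_{ij_i},\qquad \sigma_J^2=\sum_{i=1}^n\sigma_{ij_i}^2 .$$

### A. Chance Constrained Problem

Given $1/2\le p<1$, CC-LAP is

$$\max_{J,\,y}\ y\qquad\text{s.t.}\quad \mathbb P(P_J>y)\ge p. \tag{1}$$

We omit $p=1$ because (1) is then infeasible. Let $\Phi$ be the standard normal distribution function and let $C=\Phi^{-1}(p)\ge0$. Since $\mathbb P(P_J>y)=\Phi((\mu_J-y)/\sigma_J)$, the constraint is equivalent to $y\le\mu_J-C\sigma_J$. Therefore CC-LAP asks for an assignment that maximizes

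$$y_J=\mu_J-C\sigma_J. \tag{2}$$

We denote the maximum by $y^*$.

### B. Risk Averse Problem

For $\lambda\ge0$, the risk-averse problem RA-LAP$(\lambda)$ is to maximize

$$q_\lambda(J)=\mu_J-\lambda\sigma_J^2=\sum_{i=1}^n\left(\mu_{ij_i}-\lambda\sigma_{ij_i}^2\right). \tag{3}$$

This is an ordinary linear assignment problem. We fix any deterministic exact solver for it, with any rule for breaking ties. Let $J(\lambda)$ be the assignment that it returns, and write $\sigma(\lambda)=\sigma_{J(\lambda)}$ and $Q(\lambda)=q_\lambda(J(\lambda))$. We assume exact real arithmetic and, as in [1], measure cost by the number of calls to the solver.

### C. An Identity Connecting the Two Problems

Let $0\le a<b$ and $\lambda=C/(a+b)$. Then

$$\lambda(\sigma-a)(\sigma-b)=\lambda\sigma^2-C\sigma+\lambda ab.$$

Hence every assignment $J$ satisfies

$$y_J=q_\lambda(J)+\lambda(\sigma_J-a)(\sigma_J-b)-\lambda ab. \tag{4}$$

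The last term does not depend on $J$. The middle term is nonpositive when $\sigma_J\in[a,b]$ and nonnegative when $\sigma_J\notin(a,b)$.

## III. Algorithm for the Chance Constrained Problem

In this section we first show that one call to the solver can settle a whole interval of standard deviations. We then present the algorithm, prove that it is optimal, and identify the largest parameter that it uses.

*Lemma 1:* Let $0\le a<b$ and $\lambda=C/(a+b)$, and suppose that $\sigma(\lambda)\notin(a,b)$. Then $y_K\le y_{J(\lambda)}$ for every assignment $K$ with $\sigma_K\in[a,b]$. If equality holds, then $K$ is optimal for RA-LAP$(\lambda)$.

*Proof:* Compare (4) for $K$ and for $J(\lambda)$. The first term is at least as large for $J(\lambda)$, which maximizes it. The second term is nonnegative for $J(\lambda)$ and nonpositive for $K$. The third term is the same for both. Therefore $y_K\le y_{J(\lambda)}$, and equality requires the first terms to agree. ■

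Algorithm 1 cuts an interval whenever Lemma 1 does not apply to it.

---

**Algorithm 1** Search over standard deviations

**Input:** $p$, and $\mu_{ij},\sigma_{ij}$ for all $i,j$.

**Output:** $J^*$, $y^*$.

1. Compute $C=\Phi^{-1}(p)$, solve RA-LAP$(0)$ and set $b_0=\sigma(0)$.
2. Call SEARCH$(0,b_0)$.
3. Among all assignments obtained, return one with the largest $y_J$, together with this value.

**procedure** SEARCH$(a,b)$

4. Solve RA-LAP$(\lambda)$ with $\lambda=C/(a+b)$ and set $s=\sigma(\lambda)$.
5. **if** $a<s<b$ **then** call SEARCH$(a,s)$ and SEARCH$(s,b)$.

---

*Theorem 1:* Under the assumptions of Section II, Algorithm 1 stops after finitely many calls to the solver and returns an optimal assignment for CC-LAP. Moreover, every optimal assignment for CC-LAP is optimal for RA-LAP$(\lambda)$ at one of the parameters used.

*Proof:* Each cut is made at a new point of the finite set $\{\sigma_J\}$, so the algorithm stops. The intervals left uncut cover $[0,b_0]$, and Lemma 1 applies to each of them.

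Let $K$ be optimal for CC-LAP. If $\sigma_K<b_0$, then $\sigma_K$ lies in an uncut interval, and Lemma 1 gives $y_K\le y_{J(\lambda)}$ for the parameter $\lambda$ of that interval. If $\sigma_K\ge b_0$, the same inequality holds with $\lambda=0$, because $\mu_K\le\mu_{J(0)}$ and $C\sigma_K\ge Cb_0$. Since $K$ is optimal, equality holds, so the algorithm has obtained an optimal assignment. In both cases, equality forces $q_\lambda(K)=Q(\lambda)$. ■

It remains to bound the parameters. For this we need the usual monotonicity property. It is [1, Lemma 2] in a form that permits ties.

*Lemma 2:* If $J$ is optimal for RA-LAP$(\lambda)$ and $J'$ is optimal for RA-LAP$(\lambda')$ with $\lambda<\lambda'$, then $\sigma_{J'}\le\sigma_J$. In particular, $\sigma(\lambda)$ is nonincreasing.

*Proof:* Adding $q_\lambda(J)\ge q_\lambda(J')$ and $q_{\lambda'}(J')\ge q_{\lambda'}(J)$ gives $(\lambda'-\lambda)(\sigma_J^2-\sigma_{J'}^2)\ge0$. ■

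*Theorem 2:* Under the assumptions of Section II, the equation $\lambda\sigma(\lambda)=C$ has a smallest nonnegative solution $\tilde\lambda$, and $\tilde\lambda$ is the largest parameter used by Algorithm 1. Furthermore,

$$y_{J(\lambda)}\le y_{J(\tilde\lambda)}=Q(\tilde\lambda)\le y^*\qquad\text{for all }\lambda\ge\tilde\lambda. \tag{5}$$

*Proof:* Let $[0,b_0]\supset\dots\supset[0,b_k]$ be the searched intervals with left endpoint $0$. Put $\lambda_0=0$ and $\lambda_{i+1}=C/b_i$, so that $b_i=\sigma(\lambda_i)$ for $0\le i\le k$. Define $\tilde\lambda=\lambda_{k+1}$. Since $[0,b_k]$ is not cut, every searched interval $[a,b]$ has $b\ge b_k$. Its parameter is therefore at most $C/b_k=\tilde\lambda$.

By Lemma 2, $0<\sigma(\tilde\lambda)\le b_k$. Since $[0,b_k]$ is not cut, $\sigma(\tilde\lambda)=b_k$, and so $\tilde\lambda\sigma(\tilde\lambda)=C$. Any $\lambda\in[0,\tilde\lambda)$ lies in some $[\lambda_i,\lambda_{i+1})$, where, as in [1, Claim 1],

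$$\lambda\sigma(\lambda)\le\lambda b_i<\lambda_{i+1}b_i=C.$$

Thus $\tilde\lambda$ is the smallest solution.

The equality in (5) follows from $\tilde\lambda b_k^2=Cb_k$. The first inequality is Lemma 1 for $[0,b_k]$, since $\sigma(\lambda)\le b_k$ for $\lambda\ge\tilde\lambda$. The last inequality is the definition of $y^*$. ■

Theorems 1 and 2 together are the main result of [1]. The optimum of CC-LAP is a risk-averse optimum for some $\lambda^*\in[0,\tilde\lambda]$, a finite search in this range finds it, and $Q(\tilde\lambda)$ is a lower bound on its value.

## IV. Comparison with the Two-Phase Search

The proof above is complete, but it uses a different search from that of [1]. In this section we show that the original search is also correct and that Algorithm 1 needs no more calls to the solver. We assume $p>1/2$, since for $p=1/2$ the first call already solves CC-LAP.

The first phase of [1] repeats the update $\lambda\leftarrow C/\sigma(\lambda)$ from $\lambda=0$ until $\lambda\sigma(\lambda)=C$. By the proof of Theorem 2, it visits exactly $\lambda_0,\dots,\lambda_{k+1}$. It is thus the leftmost branch of our recursion.

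If $b_k<b_0$, the second phase starts from the pair $(J(\tilde\lambda),J(0))$. Given a pair $A=J(\alpha)$, $B=J(\beta)$ with $\sigma_A<\sigma_B$, it computes

$$\bar\lambda=\frac{\mu_B-\mu_A}{\sigma_B^2-\sigma_A^2},\qquad M=J(\bar\lambda).$$

The pair is discarded if $M$ coincides with $A$ or $B$. Otherwise it is replaced by $(A,M)$ and $(M,B)$. The best assignment seen in either phase is returned. To keep $\bar\lambda$ well defined under ties, we say that two assignments coincide when they have the same mean and variance.

*Claim 1:* The two-phase search stops, uses only parameters in $[0,\tilde\lambda]$, and returns an optimal assignment for CC-LAP.

*Proof:* The difference

$$q_\lambda(A)-q_\lambda(B)=(\lambda-\bar\lambda)(\sigma_B^2-\sigma_A^2)$$

is nonnegative at $\alpha$ and nonpositive at $\beta$. Hence $\beta\le\bar\lambda\le\alpha$, which keeps all parameters in $[0,\tilde\lambda]$. Lemma 2 then gives $\sigma_A\le\sigma_M\le\sigma_B$. A risk-averse optimum has the largest mean among the assignments with its variance, so two such optima with equal variances coincide. Each replacement therefore cuts $[\sigma_A,\sigma_B]$ at a new interior point of $\{\sigma_J\}$, and the search stops.

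For a discarded pair, $A$ and $B$ are both optimal at $\bar\lambda$, since they tie there and one of them coincides with $M$. Write $y_J=q_{\bar\lambda}(J)+g(\sigma_J)$, where $g(s)=\bar\lambda s^2-Cs$ is convex. If $\sigma_K\in[\sigma_A,\sigma_B]$, then

$$y_K\le Q(\bar\lambda)+\max\{g(\sigma_A),g(\sigma_B)\}=\max\{y_A,y_B\}.$$

This settles all $K$ with $b_k<\sigma_K<b_0$. As in Section III, $y_K\le y_{J(\tilde\lambda)}$ when $\sigma_K\le b_k$, and $y_K\le y_{J(0)}$ when $\sigma_K\ge b_0$. ■

*Claim 2:* Let $p>1/2$, and let $N$ be the number of distinct values of $\sigma(\lambda)$ on $[0,\tilde\lambda]$. With the same solver, Algorithm 1 makes at most $2N$ calls and the two-phase search makes at least $2N$.

*Proof:* By Theorem 2, the cut points of Algorithm 1 are among these $N$ values. They are distinct and differ from $b_0$, so there are $m\le N-1$ cuts. The number of calls is $1+(2m+1)\le2N$.

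The first phase of [1] makes $k+2$ calls, which proves the claim for $N=1$. If $N\ge2$, then $k\ge1$, so this phase makes at least three calls. The intervals $[\beta,\alpha]$ of the discarded pairs cover $[0,\tilde\lambda]$. For such a pair, $A$ and $B$ are both optimal at $\bar\lambda$. Lemma 2 therefore gives $\sigma(\lambda)=\sigma_B$ on $[\beta,\bar\lambda)$ and $\sigma(\lambda)=\sigma_A$ on $(\bar\lambda,\alpha]$, while $\sigma(\bar\lambda)$ is one of these two values. Hence the second phase meets all $N$ values. This takes $N-2$ replacements and $2(N-2)+1$ calls, for a total of at least $2N$ calls in the two phases. ■

## V. Conclusion

In this paper, we reproved that chance constrained linear assignment with independent nondegenerate Gaussian payoffs and $1/2\le p<1$ reduces to finitely many risk-averse problems with parameters in $[0,\tilde\lambda]$. Optimality follows from identity (4) and the finiteness of the set of assignments. Monotonicity enters only in identifying $\tilde\lambda$ and in the comparison with the original search. Since no other property of assignments is used, the proofs apply to any nonempty finite feasible set with positive variances and an exact solver for the mean-variance objective. We do not prove a polynomial bound on the number of calls, and we have not compared the two searches experimentally.

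## References

[1] F. Yang and N. Chakraborty, "Algorithm for optimal chance constrained linear assignment," in *IEEE International Conference on Robotics and Automation (ICRA)*, 2017, pp. 801–808.

[2] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly*, vol. 2, no. 1–2, pp. 83–97, 1955.

[3] H. Ishii, S. Shiode, T. Nishida, and Y. Namasuya, "Stochastic spanning tree problem," *Discrete Applied Mathematics*, vol. 3, no. 4, pp. 263–273, 1981.

[4] N. Katoh and T. Ibaraki, "A parametric characterization and an ε-approximation scheme for the minimization of a quasiconcave program," *Discrete Applied Mathematics*, vol. 17, pp. 39–66, 1987.

[5] A. Atamtürk, C. Deck, and H. Jeon, "Successive quadratic upper-bounding for discrete mean-risk minimization and network interdiction," arXiv:1708.02371, 2017.

[6] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," in *European Symposium on Algorithms (ESA)*, 2006, pp. 552–563.

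[7] E. Nikolova, "Approximation algorithms for reliable stochastic combinatorial optimization," in *APPROX/RANDOM*, 2010, pp. 338–351.

[8] M. J. Eisner and D. G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *Journal of the ACM*, vol. 23, no. 4, pp. 619–635, 1976.

[9] J. E. Falk and R. M. Soland, "An algorithm for separable nonconvex programming problems," *Management Science*, vol. 15, no. 9, pp. 550–569, 1969.

[10] T. Kuno and H. Nagai, "A simplicial branch-and-bound algorithm conscious of special structures in concave minimization problems," University of Tsukuba, Tech. Rep. CS-TR-05-2, 2005.

[11] Y. Zhang, Z.-J. M. Shen, and S. Song, "Parametric search for the bi-attribute concave shortest path problem," *Transportation Research Part B: Methodological*, vol. 94, pp. 150–168, 2016.
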